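\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theo}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{defi}{Definition}
\newtheorem{propo}{Proposition}
\newtheorem{coro}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}

\title{\Large\bf Global stabilization of nonlinear feedforward systems by a static feedback with constraints on all its successive derivatives}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider smooth nonlinear feedforward systems with Lyapunov stable linear diagonal blocks and a stabilizable linearization. We look for a $C^\infty$ static feedback that makes the origin globally asymptotically and locally exponentially stable, while the control signal satisfies $|u^{(j)}(t)|\le R_j$ for every $j\ge0$ along every trajectory. We prove that such a feedback exists for all these systems if and only if the prescribed sequence $(R_j)$ is non-quasi-analytic in the sense of Denjoy and Carleman. No growth condition is placed on the nonlinearities. For each quasi-analytic sequence, we exhibit a planar real-analytic system for which no continuous static stabilizer meets the bounds. The threshold is much lower for a polynomial feedforward system: if its linearization is not already Hurwitz, the feedback exists if and only if $R_j^{1/j}/\log j\to\infty$.
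\end{abstract}

\section{Introduction}

The theory of global stabilization with bounded inputs grew in three steps. Teel stabilized chains of integrators by nested saturations \cite{Teel92}. Sussmann, Sontag and Yang then treated all stabilizable linear systems without exponentially unstable modes \cite{SSY}. Finally, the method was found to apply to a large class of nonlinear plants, the \emph{feedforward} systems \cite{Teel96,MP,JSK}. These need not be feedback linearizable, and their nonlinearities may grow arbitrarily fast.

Less is known when the derivatives of the control are limited too. If the controller may have memory, finitely many derivatives can be handled by placing a stable filter in front of the plant. A static feedback has no such device, since the derivatives of the control are then dictated by the state. Freeman and Praly obtained controls with bounded amplitude and rate by backstepping \cite{FP}, without prescribing the bounds. Laporte, Chaillet and Chitour showed that arbitrary bounds on the control and on its first $p$ derivatives can be met by a static feedback, first for chains of integrators \cite{LCC1}, then for skew-symmetric systems \cite{LCC2}, and then for every linear system that is stabilizable by bounded inputs \cite{LCC3}. These are the closest results that we know of. They concern linear plants and finite $p$, and both \cite{LCC1} and \cite{LCC3} ask whether all derivatives can be constrained at once.

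In this paper we study that question for nonlinear feedforward systems. Differentiating an explicit feedback and tuning its gains is no longer adequate. There are infinitely many inequalities to satisfy, and they involve the derivatives of the plant, which may grow arbitrarily fast both with the state and with the order of differentiation. In fact, not every sequence of bounds $(R_j)$ can be met. We show that the sequences which can be met for all feedforward systems are exactly the non-quasi-analytic ones. In particular, any finite list of bounds can be met, which to our knowledge is also new for this class. For each polynomial feedforward system with a non-Hurwitz linearization, we show that a $C^\infty$, locally exponentially stabilizing solution exists exactly when $R_j^{1/j}/\log j\to\infty$.

Our construction inserts a narrow smoothing filter in the loop and then removes its memory, by restricting the filtered loop to an invariant manifold parametrized by the state. The idea of such a manifold comes from the theory of equations with small delays (Ryabov's special solutions, see \cite{Driver,Chicone}). That theory requires Lipschitz bounds and gives finite smoothness. We replace the Lipschitz bounds by estimates in state-dependent seminorms, and we reach $C^\infty$ smoothness with a sequence of narrower and narrower filters.

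The results are stated in Section \ref{s:main} and proved in Section \ref{s:proof}. Section \ref{s:ex} applies them to two examples, and Section \ref{s:concl} lists what remains open.

\vspace{3mm}
\noindent\textbf{Notations.} The Euclidean norm is $|\cdot|$, and $\langle z\rangle:=(1+|z|^2)^{1/2}$. We write $\|\cdot\|$ for operator norms, $\|\cdot\|_\infty$ and $\|\cdot\|_1$ for the $L^\infty$ and $L^1$ norms, and $\|W\|_{C^k}:=\max_{j\le k}\|D^jW\|_\infty$. Smooth means $C^\infty$. For a vector $x=(x_1,\dots,x_r)$ split into blocks, $x_{>i}:=(x_{i+1},\dots,x_r)$ and $x_{\ge i}:=x_{>i-1}$. Thus $x_{>0}=x$, and $x_{>r}$ is the empty vector, of norm zero. The letters $c,C$ denote positive constants that may change from line to line.

\section{Statement of the main results}\label{s:main}

We consider systems $\dot x=f(x,u)$, with $x=(x_1,\dots,x_r)\in\R^n$, $x_i\in\R^{n_i}$ and $u\in\R^m$, of the form
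\begin{equation}\label{sys}
\left\{\begin{array}{rcl}
\dot x_1&=&A_1x_1+h_1(x_2,\dots,x_r,u),\\
&\vdots&\\
\dot x_{r-1}&=&A_{r-1}x_{r-1}+h_{r-1}(x_r,u),\\
\dot x_r&=&A_rx_r+h_r(u).
\end{array}\right.
\end{equation}

\begin{defi}
System \eqref{sys} is a \emph{feedforward system} if each $h_i$ is smooth and vanishes at the origin, each $e^{tA_i}$ is bounded for $t\ge0$, and the linearization $\dot x=Ax+Bu$ of \eqref{sys} at the origin is stabilizable. A \emph{smooth stabilizer} is a smooth map $\nu:\R^n\to\R^m$ with $\nu(0)=0$ such that $A+BD\nu(0)$ is Hurwitz and the origin of $\dot x=f(x,\nu(x))$ is globally asymptotically stable.
\end{defi}

By the real Schur form, every stabilizable linear system whose eigenvalues have nonpositive real parts is a feedforward system in suitable coordinates. The next definition is the case $p=\infty$ of the notion of $p$-bounded feedback of \cite{LCC1}.

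\begin{defi}
Let $(R_j)_{j\ge0}$ be positive constants. A continuous map $\nu:\R^n\to\R^m$ is \emph{$\infty$-bounded by $(R_j)$} for System \eqref{sys} if, along every solution of $\dot x=f(x,\nu(x))$, the signal $u(t):=\nu(x(t))$ is smooth and satisfies $|u^{(j)}(t)|\le R_j$ for all $t$ and all $j\ge0$.
\end{defi}

Such a feedback is bounded by $R_0$. Since \eqref{sys} is triangular, the solutions under any bounded continuous feedback extend to all $t\in\R$, and we always regard them as defined on $\R$.

We say that $(R_j)$ is \emph{non-quasi-analytic} if
\begin{equation}\label{DC}
\sum_{j\ge1}\frac1{\rho_j}<\infty,\qquad\text{where }\rho_j:=\inf_{k\ge j}R_k^{1/k}\text{ and }1/0:=\infty .
\end{equation}
If \eqref{DC} fails, the Denjoy--Carleman theorem \cite[Theorem 1.3.8]{H} implies that a smooth function on $\R$ which satisfies $|u^{(j)}|\le CR_j$ for all $j$, and vanishes on an interval, vanishes identically.

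\begin{theo}\label{th1}
For a sequence $(R_j)_{j\ge0}$ of positive constants, the following are equivalent.
\begin{itemize}
\item[(i)] The sequence is non-quasi-analytic.
\item[(ii)] Every feedforward system has a smooth stabilizer that is $\infty$-bounded by $(R_j)$.
\item[(iii)] For every real entire function $b$ with $b(0)\ne0$, the system
\begin{equation}\label{planar}
\dot x_1=b(x_2)u,\qquad \dot x_2=-x_2+u
\end{equation}
has a continuous feedback, $\infty$-bounded by $(R_j)$, under which all solutions converge to the origin.
\end{itemize}
Moreover, assume (i), and fix a feedforward system and a neighborhood $\mathcal O$ of the origin in $\R^n\times\R^m$. Then a single feedback satisfies (ii) for all feedforward systems that have the same block sizes and coincide with the given one on $\mathcal O$.
\end{theo}

Completing a finite list of bounds by $R_j=(j!)^2$ for $j>p$ gives the nonlinear counterpart of the existence results of \cite{LCC1,LCC2,LCC3}.

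\begin{coro}
Given $p\in\mathbb N$ and positive constants $R_0,\dots,R_p$, every feedforward system has a smooth stabilizer whose control signals satisfy $|u^{(j)}|\le R_j$ for $0\le j\le p$.
\end{coro}

The obstruction behind Theorem \ref{th1} comes from the behavior of the nonlinearities at infinity. When that behavior is moderate, we can characterize the admissible sequences for each individual system.

\begin{theo}\label{th2}
Consider a feedforward system whose matrix $A$ is not Hurwitz. Assume either that $f$ is polynomial, or that each derivative of $f$ of order at least one is bounded on $\R^n\times\{|u|\le1\}$. Then the system has a smooth stabilizer that is $\infty$-bounded by $(R_j)$ if and only if
\begin{equation}\label{LOG}
\lim_{j\to\infty}\frac{R_j^{1/j}}{\log j}=\infty .
\end{equation}
\end{theo}

\begin{remark}
In Theorem \ref{th1} the plant is only assumed to be smooth. It need not belong to the class of functions defined by $(R_j)$, and that class need not be stable under composition. The control signals are therefore more regular, in general, than the plant that generates them.
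\end{remark}

\begin{remark}
The necessity of \eqref{LOG} uses both the $C^\infty$ regularity of the feedback and local exponential stability. The necessity of \eqref{DC}, in the form (iii)$\Rightarrow$(i), uses neither.
\end{remark}

\section{Proof of the main results}\label{s:proof}

\subsection{Technical lemmas}

A smooth function $K:\R\to\R$ is called an \emph{admissible kernel} if $\int K=1$ and, for every $a>0$,
\[
\int|K(t)|e^{a|t|}dt<\infty,\qquad \sup_{j\ge0}\ a^j\|K^{(j)}\|_1/R_j<\infty .
\]
The dilates $\tau^{-1}K(\cdot/\tau)$, $\tau>0$, of an admissible kernel are admissible.

\begin{lem}\label{l:ker}
Under \eqref{DC}, there is an admissible kernel supported in $[0,\infty)$. Under \eqref{LOG}, there is an admissible kernel.
\end{lem}

\begin{proof}
Under \eqref{DC} we use the classical construction of \cite[Section 1.3]{H}. Pick positive $\gamma_j\to\infty$ such that the numbers $a_j:=\gamma_j/\rho_j$ are summable. Let $K$ be the infinite convolution of the uniform probability densities on the intervals $[0,a_j]$. The derivative of the $j$-th factor is a measure of total variation $2/a_j$. Hence $K$ is smooth and, since $\rho_1\cdots\rho_j\le\rho_j^j\le R_j$,
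\[
\|K^{(j)}\|_1\le\frac{2^j}{a_1\cdots a_j}\le\frac{2^jR_j}{\gamma_1\cdots\gamma_j},\qquad j\ge1 .
\]
So $K$ is admissible.

Now assume \eqref{LOG}. For $j,l\ge1$, let $\xi_j:=1+(R_j^{1/j}\log j)^{1/2}$ and $t_l:=\min\{\xi_j:j\ge2^{l-1}\}$. Then $\xi_j/R_j^{1/j}\to0$ and $t_l/l\to\infty$. Consider the entire function
\[
E(\zeta):=\prod_{l\ge1}(1+\zeta^2/t_l^2).
\]
For real $\xi$ with $|\xi|\ge\xi_j$, more than $\log_2j$ factors are at least $2$, so $E(\xi)\ge j$. Let $\zeta$ range over a horizontal strip and let $\xi:=\operatorname{Re}\zeta$. As $|\xi|\to\infty$,
\[
|E'(\zeta)/E(\zeta)|\le C\sum_l\frac{|\xi|}{\xi^2+t_l^2}\longrightarrow0,
\]
because $t_l/l\to\infty$. Hence $E(\zeta)/E(\xi)\to1$ uniformly in the strip, and $\hat K(\zeta):=\exp(-\zeta^2E(\zeta))$ satisfies $|\hat K(\zeta)|\le\exp(-\xi^2E(\xi)/2)$ for large $|\xi|$.

The inverse Fourier transform $K$ of $\hat K$ is real and has integral one. Shifting the contour shows that $K$ decays faster than any exponential, and that
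\[
|K^{(j)}(t)|\le e^{-|t|}\int(1+\xi^2)^{j/2}\,|\hat K(\xi+\mathrm i)|\,d\xi .
\]
For large $j$ and $|\xi|\ge\xi_j$, the integrand is at most $(1+\xi^2)^{j/2}e^{-j\xi^2/2}\le e^{-\xi^2/4}$. Thus $\|K^{(j)}\|_1\le C(1+\xi_j)^j$, and $K$ is admissible.
\end{proof}

The next lemma is a uniqueness theorem of the kind studied by Hirschman \cite{Hi}. We prove the form that we need.

\begin{lem}\label{l:uniq}
Assume that $\ell:=\liminf_jR_j^{1/j}/\log j$ is finite, and let $a>\pi\ell$. If $v\in C^\infty(\R)$ satisfies $\|v^{(j)}\|_\infty\le CR_j$ for all $j$ and $v(t)=O(e^{-at})$ as $t\to+\infty$, then $v=0$.
\end{lem}

\begin{proof}
Let $\chi\ne0$ be a Schwartz function with $\hat\chi$ supported in $[-1,1]$. The function $g(\zeta):=\int v(t)\chi(t)e^{-\mathrm i\zeta t}dt$ is bounded and continuous on the strip $0\le\operatorname{Im}\zeta\le a$, and holomorphic inside it.

Let $s\ge1$, $\xi\ge s+1$ and $j\ge1$. Then $\chi(t)e^{-\mathrm i\xi t}=\varphi^{(j)}(t)$, where $\hat\varphi(\omega)=(\mathrm i\omega)^{-j}\hat\chi(\omega+\xi)$. Moreover $\|\varphi\|_1\le C\|\hat\varphi\|_{H^1}\le Cjs^{-j}$. Integration by parts gives $|g(\xi)|\le CjR_js^{-j}$.

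Fix $\ell<\ell_1<\ell_2<a/\pi$ and take $s=\ell_2\log j$. For infinitely many $j$ we have $R_j\le(\ell_1\log j)^j$, and for these $j$, when large, $|g|\le e^{-cj}$ on $[s+1,\infty)$. The map $\zeta\mapsto e^{\pi\zeta/a}$ sends the strip onto the upper half-plane. It shows that the harmonic measure of $[s+1,\infty)$ at a fixed interior point $\zeta$ is at least $cj^{-\pi\ell_2/a}$. By the two-constants theorem,
\[
\log|g(\zeta)|\le C-c\,j^{1-\pi\ell_2/a}
\]
for infinitely many $j$. So $g=0$ and $v\chi=0$. The zeros of $\chi$ are isolated, hence $v=0$.
\end{proof}

\subsection{Intermediate results}

Each $A_i$ is similar to the direct sum of a skew-symmetric matrix and a Hurwitz matrix. After splitting the blocks, we may assume that each $A_i$ is either skew-symmetric or Hurwitz. Let $(A_{>i},B_{>i})$ be the pair that governs $x_{>i}$ in the linearization. It is stabilizable, being a quotient of $(A,B)$.

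We first stabilize the linearization by a feedback that ignores $x_i$ until $x_{>i}$ is small. This is a variant, with cut-offs, of the designs of \cite{SSY,LCC3}, and it uses a uniform version of their small-input small-state property. A globally Lipschitz vector field $F$ has property $S(\Delta,\Gamma)$ if the following holds for each $\delta\in[0,\Delta]$: every family of solutions of $\dot\xi=F(\xi)+d(t)$, with measurable disturbances $|d|\le\delta$ and a bounded set of initial states, satisfies
\[
\overline{\xi}:=\limsup_{t\to\infty}\ \sup_{\text{family}}|\xi(t)|\le\Gamma\delta .
\]
Such a family is bounded on bounded time intervals, so the property can be applied from any initial time.

\begin{propo}\label{p:lin}
There are smooth maps $\kappa_i(x_{\ge i})$, $1\le i\le r$, and positive constants $\Delta_i,\Gamma_i$ with $\Gamma_i\Delta_i\le1/2$, $0\le i<r$, such that:
\begin{itemize}
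\item[(a)] $\kappa_i$ vanishes at the origin and for $|x_{>i}|\ge1$; it is bounded, and so are each of its derivatives and $|x_i|\,\|\partial_{x_i}\kappa_i\|$;
\item[(b)] the vector field $F_i(x_{>i}):=A_{>i}x_{>i}+B_{>i}\sum_{j>i}\kappa_j$ has property $S(\Delta_i,\Gamma_i)$, and $DF_i(0)$ is Hurwitz;
\item[(c)] $\|B\|\sum_{j\le i}\|\kappa_j\|_\infty\le\Delta_i/2$.
\end{itemize}
\end{propo}

\begin{proof}
We construct $\kappa_r,\dots,\kappa_1$ in this order. It suffices to find, at step $i$, an arbitrarily small $\kappa_i$ that satisfies (a) and for which $F_{i-1}$ satisfies (b). Indeed, $\Delta_i,\dots,\Delta_{r-1}$ are already fixed at that step, and $\Delta_{i-1}$ can be decreased at will.

If $A_i$ is Hurwitz, take $\kappa_i=0$. Suppose that $A_i$ is skew-symmetric. Put $\xi:=x_{>i}$, $\kappa':=\sum_{j>i}\kappa_j$ and $G:=D\kappa'(0)$; when $i=r$, all terms involving $\xi$ are absent. Write the linearized equation of $x_i$ as $\dot x_i=A_ix_i+C_1\xi+C_2u$. The spectra of $A_i$ and $DF_i(0)$ are disjoint, so some matrix $P$ solves $P\,DF_i(0)-A_iP+C_1+C_2G=0$. Then $z:=x_i+P\xi$ satisfies
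\[
\dot z=A_iz+\beta(u-G\xi),\qquad\beta:=C_2+PB_{>i}.
\]
The pair $(A_i,\beta)$ is stabilizable, hence controllable. Take a smooth cut-off $\chi$ equal to $1$ for $|\xi|\le1/2$ and to $0$ for $|\xi|\ge1$, and set
\[
\kappa_i:=-\eta\,\chi(\xi)\,\beta^Tz/\langle z\rangle
\]
with $\eta>0$ small. Property (a) is clear. In the coordinates $(z,\xi)$, the matrix $DF_{i-1}(0)$ is block triangular, with Hurwitz diagonal blocks $A_i-\eta\beta\beta^T$ and $DF_i(0)$.

Consider a family of solutions for $F_{i-1}$ with disturbances bounded by $\delta\le\eta^2$. The constants $c,C$ below do not depend on $\eta$. Property $S$ for $F_i$ gives
\begin{equation}\label{xi}
\overline\xi\le C\big(\eta\min(1,\overline z)+\delta\big).
\end{equation}
So after some time $\chi(\xi)=1$ for the whole family. Since $\kappa'(\xi)-G\xi=O(|\xi|^2)$, we then have
\[
\dot z=A_iz-\eta\beta\beta^Tz/\langle z\rangle+e,\qquad
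\overline e\le C\big(\eta^2\min(1,\overline z)+\delta\big)\le C\eta^2 .
\]
The operator $Y\mapsto A_i^TY+YA_i$ is skew-adjoint on symmetric matrices. Hence $\beta\beta^T=\Pi+A_i^TY+YA_i$ for some symmetric $Y$, where $\Pi$ is the mean value of $t\mapsto e^{tA_i^T}\beta\beta^Te^{tA_i}$. By controllability, $\Pi$ is positive definite. For small $\eta$, the function $V:=|z|^2+2\eta z^TYz/\langle z\rangle$ lies between $|z|^2/2$ and $2|z|^2$, and
\[
\dot V\le-2\eta\frac{z^T\Pi z}{\langle z\rangle}+C\eta^2\frac{|z|^2}{\langle z\rangle^2}+C|z||e|
\le-|z|\Big(c\eta\frac{|z|}{\langle z\rangle}-C|e|\Big).
\]
As $\overline e/\eta$ is small, this yields $\overline z\le C\overline e/\eta\le C\eta\min(1,\overline z)+C\delta/\eta$. For small $\eta$ we get $\overline z\le C\delta/\eta$, and then $\overline\xi\le C\delta$ by \eqref{xi}. This is property $S$ for $F_{i-1}$.
\end{proof}

We now fix the data used in the rest of the construction. Let
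\[
\kappa:=\sum_i\kappa_i,\qquad U:=\|\kappa\|_\infty+1,\qquad\Delta:=\min_i\Delta_i .
\]
Choose $\theta\in(0,1]$ such that $\sqrt r\|B\|\theta\le\Delta/4$, and such that $A+BG$ is Hurwitz whenever $\|G-D\kappa(0)\|\le\sqrt r\theta$.

Let $\Omega_0$ be the closed unit ball of $\R^n$. For $1\le i<r$, let $\Omega_i$ be the set of states reachable by $\dot\xi=F_i(\xi)+d$, $|d|\le\Delta_i$, from the projection of $\Omega_{i-1}$ on the coordinates $x_{>i}$. Each $\Omega_i$ contains that projection, and hence the unit ball. By property $S$, all these sets lie in a ball of some radius $L-1$.

Finally, we zoom in at the origin. For $\eps\in(0,1]$, let
\[
f^\eps(x,u):=\eps^{-1}f(\eps x,\eps u)=Ax+Bu+g^\eps(x,u).
\]
This is a feedforward system, with nonlinearities denoted by $h_i^\eps$. The block $g_i^\eps$ depends only on $(x_{>i},u)$. On each compact set, $|g^\eps|\le C\eps(|x|+|u|)^2$, and each derivative of $f^\eps$ is bounded uniformly in $\eps$.

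\begin{lem}\label{l:stab}
For all small $\eps$, the following holds. Let $\nu$ be smooth, with $\nu(0)=0$, $\|\nu-\kappa\|_\infty\le\theta$ and $\|D\nu-D\kappa\|_\infty\le\sqrt r\theta$. Then $\nu$ is a smooth stabilizer for $f^\eps$, and the sets $\{x:x_{>i}\in\Omega_i\}$, $1\le i<r$, are forward invariant in closed loop.
\end{lem}

\begin{proof}
In closed loop, $\dot x_{>i}=F_i(x_{>i})+d_i$, where
\[
d_i=B_{>i}\Big(\sum_{j\le i}\kappa_j+\nu-\kappa\Big)+g^\eps_{>i}(x,\nu(x)).
\]
For small $\eps$, property (c) gives $|d_i|\le\Delta_i$ whenever $|x_{>i+1}|\le L$. We also have $|d_0|\le\Delta|x|/2$ whenever $|x|\le1$. The first estimate proves the invariance. By descending induction from $i=r-1$, it also shows that $\limsup|x_{>i}(t)|\le\Gamma_i\Delta_i\le1/2$ for every $i\ge0$. The second estimate then gives $\limsup|x(t)|\le\frac14\limsup|x(t)|$, so $x(t)\to0$. The closed-loop linearization is Hurwitz by the choice of $\theta$.
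\end{proof}

Our next task is to find, among the feedbacks allowed by Lemma \ref{l:stab}, one whose signals have the required regularity. We call \emph{weights} functions $w_i:\R^n\to[0,1]$, $1\le i\le r$, such that $w_i$ depends only on $x_{>i}$ and has a positive lower bound on $\{|x_{>i}|\le1\}$. They define the seminorms
\[
|v|_x:=\sum_iw_i(x)|v_i|,\qquad v\in\R^n .
\]
For a smooth map $W:\R^n\to\R^m$ and $k\ge1$, let $[W]_k$ be the least constant such that
\[
|D^kW(x)[v^1,\dots,v^k]|\le[W]_k\,|v^1|_x\cdots|v^k|_x
\]
for all $x,v^1,\dots,v^k$, with $[W]_k=\infty$ if there is none. Let $\cE$ be the space of bounded smooth $W$ with $W(0)=0$ and $[W]_k<\infty$ for all $k$. By Proposition \ref{p:lin}(a), $\kappa\in\cE$. For $W\in\cE$,
\begin{equation}\label{landau}
\|D^kW\|_\infty\le r^{k/2}[W]_k,\qquad[W]_1^2\le4\|W\|_\infty[W]_2 .
\end{equation}
To get the second inequality, take $v$ in the $i$-th block and apply Landau's inequality to $t\mapsto W(x+tv)$, noting that $w_i$ is constant on this line. Then sum over the blocks.

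Put $\|W\|_*:=\|W\|_\infty+[W]_1$ and $\cB:=\{\nu\in\cE:\|\nu-\kappa\|_*\le\theta\}$. For $\nu\in\cB$, let $\psi^\nu_t$ be the flow of $\dot x=f^\eps(x,\nu(x))$ at time $-t$. Let $J$ be either $[0,\infty)$ or $\R$. We make two assumptions, with constants $M_k$ independent of $\eps$ for small $\eps$.
\begin{itemize}
\item[(H1)] For all $k\ge1$, $x\in\R^n$, $|u|\le U$ and $(v^l,a^l)\in\R^n\times\R^m$,
\[
\big|D^kf^\eps(x,u)[(v^1,a^1),\dots,(v^k,a^k)]\big|_x\le M_k\prod_{l=1}^k\big(|v^l|_x+|a^l|\big).
\]
\item[(H2)] For all $\nu\in\cB$, $t\in J$, $x$ and $i$, we have $w_i(\psi^\nu_t(x))\le e^{M_0|t|}w_i(x)$.
\end{itemize}

\begin{lem}\label{l:flow}
Assume (H1) and (H2), and let $\lambda:=1+M_0+M_1(2+[\kappa]_1)$. For $\nu,\nu'\in\cB$, $W\in\cE$, $t\in J$ and $k\ge1$,
\begin{align}
\|W\circ\psi^\nu_t-W\circ\psi^{\nu'}_t\|_\infty&\le M_1|t|e^{\lambda|t|}\,[W]_1\|\nu-\nu'\|_\infty,\label{flow0}\\
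[W\circ\psi^\nu_t]_k&\le e^{k\lambda|t|}\big(M_1|t|\,[W]_1[\nu]_k+P_k\big).\label{flowk}
\end{align}
Here $P_k$ depends only on $k$, on $M_1,\dots,M_k$, and on upper bounds for $[\nu]_j$, $j<k$, and for $[W]_j$, $j\le k$.
\end{lem}

\begin{proof}
Let $F(x):=f^\eps(x,\nu(x))$, $x(t):=\psi_t^\nu(x)$ and $\Lambda:=\lambda-1$. Suppose that $\dot v=-DF(x(t))v+\sigma(t)$. By (H1), $|DF(y)v|_y\le M_1(2+[\kappa]_1)|v|_y$. By (H2), $|\cdot|_{x(t)}\le e^{M_0|t-s|}|\cdot|_{x(s)}$ for $s$ between $0$ and $t$. (It also follows from (H2) that $e^{-M_0s}w_i(x(s))$ is monotone in $s$, hence measurable.) The integral form of the equation and Gronwall's lemma give
\begin{equation}\label{gron}
|v(t)|_{x(t)}\le e^{\Lambda|t|}|v(0)|_x+\Big|\int_0^te^{\Lambda|t-s|}|\sigma(s)|_{x(s)}\,ds\Big| .
\end{equation}

The set $\cB$ is convex. The derivative of $\psi_t(x)$ along the segment from $\nu$ to $\nu'$ solves an equation of this type, with $v(0)=0$ and $\sigma=-\partial_uf^\eps\,(\nu'-\nu)$. Since $|\sigma(s)|_{x(s)}\le M_1\|\nu-\nu'\|_\infty$, we obtain \eqref{flow0}.

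Next, we claim that
\[
|D^k\psi^\nu_t(x)[v^1,\dots,v^k]|_{x(t)}\le e^{k\Lambda|t|}\big(M_1|t|[\nu]_k+P(1+|t|)^{k-1}\big)\prod_l|v^l|_x,
\]
where $P$ depends only on $k$, on $M_1,\dots,M_k$ and on bounds for $[\nu]_j$, $j<k$. For $k=1$ this follows from \eqref{gron} with $\sigma=0$. For $k\ge2$ we have $v(0)=0$, and $\sigma$ is given by Fa\`a di Bruno's formula. The only term of $\sigma$ containing $D^k\nu$ is $-\partial_uf^\eps\,D^k\nu[D\psi_s^\nu v^1,\dots,D\psi_s^\nu v^k]$, whose seminorm is at most $M_1[\nu]_ke^{k\Lambda|s|}\prod|v^l|_x$. The other terms contain derivatives of $\nu$ and $\psi^\nu_s$ of order less than $k$. By (H1) and induction, they are bounded by $Pe^{k\Lambda|s|}(1+|s|)^{k-2}\prod|v^l|_x$. So \eqref{gron} proves the claim. Applying Fa\`a di Bruno's formula to $W\circ\psi_t^\nu$ now gives \eqref{flowk}.
\end{proof}

The following proposition is the core of the construction.

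\begin{propo}\label{p:reg}
Assume (H1) and (H2), and let $K$ be an admissible kernel supported in $J$. There is a constant $C_*$, independent of $\eps$, such that for each small $\eps$ some smooth $\nu$, with $\nu(0)=0$ and $\|\nu-\kappa\|_*\le\theta$, is $\infty$-bounded by $(C_*R_j)$ for $f^\eps$.

Consequently, for small $\eps$, the map $x\mapsto\eps\nu(x/\eps)$ is a smooth stabilizer for \eqref{sys} that is $\infty$-bounded by $(R_j)$.
\end{propo}

\begin{proof}
\emph{Step 1: filter maps.} Consider functions $H$ supported in $J$ such that $\int|H(t)|e^{a|t|}dt<\infty$ for all $a$. They form a convolution algebra. For such an $H$, and for $\nu\in\cB$ and $W\in\cE$, let
\[
H^\nu W:=\int H(t)\,W\circ\psi_t^\nu\,dt .
\]
By \eqref{flowk}, $H^\nu W\in\cE$. Along a solution $x(\cdot)$ of the closed loop defined by $\nu$,
\begin{equation}\label{conv}
(H^\nu W)(x(\cdot))=H*W(x(\cdot)).
\end{equation}
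In particular, $H_1^\nu H_2^\nu=(H_1*H_2)^\nu$.

A \emph{filter map} is a map $\cT:\cB\to\cE$ given by a finite sum $\cT\nu=\sum_qH_q^\nu W_q$, with fixed $H_q$ and $W_q$. We say that it has \emph{order} $k\ge2$ if
\[
M_1\sum_q[W_q]_1\int|H_q(t)|\,|t|\,e^{k\lambda|t|}dt\le\tfrac12 .
\]
Note that only the first derivatives of the $W_q$ appear in this condition. By Lemma \ref{l:flow}, a filter map of order $k$ satisfies, on $\cB$,
\begin{equation}\label{contr}
\|\cT\nu-\cT\nu'\|_\infty\le\tfrac12\|\nu-\nu'\|_\infty,\qquad[\cT\nu]_j\le\tfrac12[\nu]_j+P_j'\quad(2\le j\le k),
\end{equation}
where $P'_j$ depends on $\nu$ only through bounds for $[\nu]_1,\dots,[\nu]_{j-1}$. Therefore, if $\mu,\cT\mu,\dots,\cT^{N-1}\mu$ all belong to $\cB$, then
\begin{equation}\label{iter}
\|\cT^N\mu-\mu\|_\infty\le2\|\cT\mu-\mu\|_\infty,\qquad[\cT^N\mu]_j\le Q_j\quad(2\le j\le k).
\end{equation}
The second estimate follows by induction on $j$, with $Q_j=\max([\mu]_j,2P_j')$. Thus $Q_j$ does not depend on $N$. It depends on $\mu$ and $\cT$ only through upper bounds for $[\mu]_i$ and $[W_q]_i$, $i\le j$, and for $\sum_q\int|H_q|e^{j\lambda|t|}dt$.

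\emph{Step 2: raising the order.} Set $\nu_0:=\kappa$ and $\cT_0:=0$. For $l\ge1$ we shall choose a dilate $K_l$ of $K$ and an integer $N_l$, and define
\begin{equation}\label{rec}
\cT_l\nu:=\cT_{l-1}\nu+K_l^\nu\big(\nu_{l-1}-\cT_{l-1}\nu\big),\qquad\nu_l:=\cT_l^{N_l}\nu_{l-1}.
\end{equation}
Let $\delta_l:=\|\cT_l\nu_l-\nu_l\|_\infty$, and let $c_l\ge1$ be such that $\|K_l^{(j)}\|_1\le c_lR_j$ for all $j$. The choices are made in the order $K_1,K_2,N_1,K_3,N_2,\dots$, so that for all $l\ge1$:
\begin{itemize}
\item[(a$_l$)] $\cT_l$ is a filter map of order $l+1$;
\item[(b$_l$)] every iterate $\mu=\cT_l^N\nu_{l-1}$ satisfies $\|\mu-\nu_{l-1}\|_*+\|\mu-\nu_{l-1}\|_{C^{l-1}}\le2^{-l}\theta$;
\item[(c$_l$)] $\delta_l\max(c_1,\dots,c_{l+1})\le2^{-l-1}$.
\end{itemize}
Given (b$_1$), \dots, (b$_{l-1}$), an iterate that satisfies the inequality in (b$_l$) lies in $\cB$. So (b$_l$) can be checked by induction on $N$, using \eqref{iter}.

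For $l=1$ we have $\cT_1\nu=K_1^\nu\kappa$. Take $K_1=\tau^{-1}K(\cdot/\tau)$ and let $\tau\to0$. Then (a$_1$) holds and $Q_2$ remains bounded. By Proposition \ref{p:lin}(a), $|D\kappa(x)f^\eps(x,\kappa(x))|$ is bounded uniformly in $x$ and $\eps$. Hence \eqref{conv} gives $\|\cT_1\kappa-\kappa\|_\infty\le C\tau$. By \eqref{iter} and \eqref{landau}, (b$_1$) holds for small $\tau$. All these estimates are uniform in $\eps$, so we can take $K_1$ and $c_1$ independent of $\eps$.

Suppose now that $\cT_l\nu=\sum_qH_q^\nu W_q$ and $\nu_{l-1}$ are fixed and satisfy (a$_l$) and (b$_l$). Whatever $N_l$ is, $\nu_l$ belongs to $\cB$, and by \eqref{iter} the numbers $[\nu_l]_j$, $j\le l+1$, are bounded independently of $N_l$. We have
\[
\cT_{l+1}\nu=K_{l+1}^\nu\nu_l+\sum_q(H_q-K_{l+1}*H_q)^\nu W_q .
\]
Take $K_{l+1}=\tau^{-1}K(\cdot/\tau)$. As $\tau\to0$, both $K_{l+1}$ and $H_q-K_{l+1}*H_q$ tend to zero in $L^1(|t|e^{(l+2)\lambda|t|}dt)$. Since $[\nu_l]_1\le[\kappa]_1+1$, we can fix $K_{l+1}$ so that (a$_{l+1}$) holds for every value of $N_l$.

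Now let $N_l\to\infty$. By \eqref{contr}, $\delta_l\to0$, which gives (c$_l$). By \eqref{rec},
\begin{equation}\label{defect}
\|\cT_{l+1}\nu_l-\nu_l\|_\infty\le(1+\|K\|_1)\,\delta_l .
\end{equation}
Apply \eqref{iter} to $\cT_{l+1}$ and $\mu=\nu_l$. The constants $Q_2,\dots,Q_{l+1}$ are independent of $N_l$, whereas the uniform distance from the iterates to $\nu_l$ is $O(\delta_l)$. By \eqref{landau} and the interpolation inequality between $C^0$ and $C^{l+1}$, (b$_{l+1}$) holds for large $N_l$. We fix such an $N_l$. The constant $Q_{l+2}$ may depend on this choice, but it is finite because $\nu_l\in\cE$. This completes the induction.

\emph{Step 3: the limit.} By (b$_l$), the sequence $\nu_l$ converges in every $C^k$ norm to a smooth $\nu$, with $\nu(0)=0$ and $\|\nu-\kappa\|_*\le\theta$. Summing \eqref{rec} gives
\[
\cT_k\nu_k=K_1^{\nu_k}\kappa+\sum_{l=2}^kK_l^{\nu_k}\big(\nu_{l-1}-\cT_{l-1}\nu_k\big).
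\]
By \eqref{iter} and \eqref{defect}, $\|\nu_{i+1}-\nu_i\|_\infty\le2(1+\|K\|_1)\delta_i$ for $i\ge1$. Hence, for $2\le l\le k$,
\[
\|\nu_{l-1}-\cT_{l-1}\nu_k\|_\infty\le\delta_{l-1}+\tfrac12\|\nu_k-\nu_{l-1}\|_\infty\le(2+\|K\|_1)\sum_{i\ge l-1}\delta_i .
\]
By the conditions (c$_i$), the last sum is at most $2^{1-l}/c_l$.

Fix an initial state, and let $x^k(\cdot)$ be the corresponding closed-loop solution for $\nu_k$. By \eqref{conv}, the function $\tilde u_k:=(\cT_k\nu_k)(x^k(\cdot))$ is a sum of convolutions with the kernels $K_l$. Putting the derivatives on the kernels, we get
\[
\|\tilde u_k^{(j)}\|_\infty\le C_*R_j\quad\text{for all }j\ge0,\qquad C_*:=c_1\|\kappa\|_\infty+2+\|K\|_1 .
\]
Moreover $|\tilde u_k-\nu_k(x^k(\cdot))|\le\delta_k\to0$, and $x^k(\cdot)$ converges locally uniformly to the closed-loop solution $x(\cdot)$ for $\nu$. So $\tilde u_k$ converges locally uniformly to $u=\nu(x(\cdot))$. By the Arzel\`a--Ascoli theorem, $u$ is smooth and $\|u^{(j)}\|_\infty\le C_*R_j$.

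Finally, $\nu$ is a smooth stabilizer for $f^\eps$ by Lemma \ref{l:stab}. The solutions and control signals of \eqref{sys} under $\eps\nu(\cdot/\eps)$ are $\eps$ times those of $f^\eps$ under $\nu$. It remains to take $\eps\le1/C_*$.
\end{proof}

\subsection{Proof of Theorem \ref{th1}}

\emph{(i)$\Rightarrow$(ii).} Take $J=[0,\infty)$ and the first kernel of Lemma \ref{l:ker}. Let $w_r:=1$ and, for $i<r$, let $w_i$ be the indicator function of $\{x_{>i}\in\Omega_i\}$. If $w_i(x)=1$, then $|x_{>i}|\le L$ and $w_j(x)=1$ for all $j\ge i$. The $i$-th block of $f^\eps$ depends only on $(x_{\ge i},u)$, and its derivatives are bounded, uniformly in $\eps$, for $|x_{>i}|\le L$ and $|u|\le U$. This proves (H1). Assumption (H2), with $M_0=0$, is the invariance stated in Lemma \ref{l:stab}. Proposition \ref{p:reg} gives (ii).

\medskip
\emph{The last assertion.} Let $\nu$ be the feedback just constructed for $f^\eps$, and let $\tilde f$ be a feedforward system that coincides with $f$ on $\mathcal O$. If $\eps$ is small enough in terms of $\mathcal O$, the $i$-th blocks of $f^\eps$ and $\tilde f^\eps$ agree for $|x_{>i}|\le L$ and $|u|\le U$. Only these values are used in the proof of Lemma \ref{l:stab}, so its conclusions hold for $\tilde f^\eps$.

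Let $\tilde x$ be a closed-loop solution of $\tilde f^\eps$, and $u:=\nu(\tilde x)$. Let $x$ be the solution of $\dot x=f^\eps(x,u(t))$ that equals $\tilde x$ for large times. Fix $t$, and let $i$ be the least index with $w_i(\tilde x(t))=1$. By invariance, $\tilde x_{\ge i}$ solves the equations of both systems on $[t,\infty)$, so $x_{\ge i}(t)=\tilde x_{\ge i}(t)$. The weights $w_1,\dots,w_{i-1}$ vanish on the affine space $\{y:y_{\ge i}=\tilde x_{\ge i}(t)\}$. Since $[\nu]_1<\infty$, the map $\nu$ is constant on this space, and $\nu(x(t))=u(t)$. Thus $u$ is also a closed-loop signal of $f^\eps$, and it satisfies the same bounds.

\medskip
\emph{(ii)$\Rightarrow$(iii).} System \eqref{planar} is a feedforward system, with $A_1=0$, $A_2=-1$ and a controllable linearization.

\medskip
\emph{(iii)$\Rightarrow$(i).} Assume that \eqref{DC} fails. We shall choose $b$ so that two closed-loop orbits are forced to cross. Let $\cU$ be the set of $u\in C^\infty(\R)$ with $\|u^{(j)}\|_\infty\le R_j$ for all $j$. It is compact in $C^\infty(\R)$ and invariant under translations. By the Denjoy--Carleman theorem, two elements of $\cU$ that agree on an interval are equal.

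Let $s_0:=R_0+1$. For $u\in\cU$, let $y_u$ solve $\dot y=-y+u$, $y(0)=s_0$. Since $\dot y_u\le-1$ whenever $y_u\ge s_0$, the function $y_u$ maps $(-\infty,0]$ bijectively onto $[s_0,\infty)$, and takes the value $s_0$ only at $t=0$. Define $p_u$ on $[s_0,\infty)$ by
\[
p_u(y_u(t)):=u(t)/\dot y_u(t),\qquad t\le0 .
\]
The map $u\mapsto p_u$ is continuous for locally uniform convergence. Using $\ddot y_u=-\dot y_u+\dot u$, one finds that $|p_u|$ and $|p_u'|$ are bounded by $C_0:=R_0+R_1+R_0R_1$.

We claim that if $p_u=p_{\tilde u}$ on an interval, then $u=\tilde u$. Indeed, $p_u(y_u)=1+y_u/\dot y_u$, so $y_u$ and $y_{\tilde u}$ pass each point of that interval with the same velocity. Hence, for some $t_0$, we have $y_{\tilde u}=y_u(\cdot+t_0)$ and $\tilde u=u(\cdot+t_0)$ on a time interval. The second identity extends to $\R$, and then so does the first. At $t=0$ it gives $y_u(t_0)=s_0$, so $t_0=0$.

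By this claim and compactness, for each integer $l>s_0$ there is $\eta_l\in(0,C_0]$ such that, for all $u,\tilde u\in\cU$,
\begin{equation}\label{sep}
\max_{[0,1]}|u-\tilde u|\ge1/l\quad\Longrightarrow\quad\max_{[l,l+1]}|p_u-p_{\tilde u}|\ge2\eta_l .
\end{equation}
In that case $p_u-p_{\tilde u}$ has constant sign, and modulus at least $\eta_l$, on a subinterval of $[l,l+1]$ of length $\eta_l/(2C_0)$.

Choose a smooth function $G$ on $[s_0,\infty)$, with $G(s_0)=0$ and $\int|G|\le1$, which for each $l$ takes both values $\pm l/\eta_l$ on every subinterval of $[l,l+1]$ of that length. Finitely many narrow spikes in each $[l,l+1]$ achieve this. By Carleman's theorem \cite{Carleman}, a continuous function on $\R$ can be approximated by an entire function within any positive continuous error. So there is a real entire function $b$ with $b(0)\ne0$ and $|b(s)-G'(s)|\le s^{-2}$ for $s\ge s_0$.

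Suppose that a feedback as in (iii) exists for this $b$. Let $x$ and $\tilde x$ be closed-loop solutions with $x(0)=(1,s_0)$ and $\tilde x(0)=(0,s_0)$, and let $u,\tilde u\in\cU$ be their controls. If $u=\tilde u$, then $x_1-\tilde x_1\equiv1$, which contradicts convergence. So $u\ne\tilde u$, and the premise of \eqref{sep} holds for all large $l$.

For $t\le0$, both orbits are graphs over $x_2=s\ge s_0$. With $v:=p_u-p_{\tilde u}$, the difference of their first coordinates is
\[
z(s)=1+\int_{s_0}^sbv=G(s)v(s)+1+\int_{s_0}^s(b-G')v-\int_{s_0}^sGv' .
\]
The last two integrals are bounded. For large $l$, the product $Gv$ takes on $[l,l+1]$ a value at least $l$ and a value at most $-l$. Hence $z$ vanishes somewhere, that is, $x(t_1)=\tilde x(t_2)$ for some $t_1,t_2$.

Follow $x(t_1+\cdot)$ for negative times and $\tilde x(t_2+\cdot)$ for positive times. This defines a closed-loop solution, so its control belongs to $\cU$. That control agrees with $u(t_1+\cdot)$ on one half-line and with $\tilde u(t_2+\cdot)$ on the other. Therefore $u(t_1+\cdot)=\tilde u(t_2+\cdot)$ on $\R$, and the two orbits coincide. This contradicts $z(s_0)=1$. \qed

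\subsection{Proof of Theorem \ref{th2}}

\emph{Sufficiency.} Take $J=\R$ and the second kernel of Lemma \ref{l:ker}. By Proposition \ref{p:reg}, it suffices to find weights that satisfy (H1) and (H2). If the derivatives of $f$ are bounded, $w_i\equiv1$ will do as soon as $\eps U\le1$.

Suppose that $f$ is polynomial, of degree at most $N\ge1$. The coefficients of $f^\eps$ are bounded uniformly in $\eps$. Define, by descending induction,
\[
\sigma_r:=1,\quad\sigma_{i-1}:=|x_i|+\sigma_i^N,\qquad w_r:=1,\quad w_i:=(w_{i+1}/\sigma_i)^N .
\]
The function $\sigma_i$ depends only on $x_{>i}$ and is at least $1+|x_{>i}|$. Thus the $w_i$ are weights, and $w_1\le\dots\le w_r$.

Along any solution with $|u|\le U$, we have $|\dot x_i|\le C(|x_i|+\sigma_i^N)=C\sigma_{i-1}$. By descending induction, $|\dot\sigma_i|\le C\sigma_i$ and $|\dot w_i|\le Cw_i$ almost everywhere. This gives (H2) in both time directions.

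In (H1), the terms $A_ix_i$ and $h_r^\eps(u)$ clearly satisfy the required bound. For $i<r$, the derivative $D^kh_i^\eps$ vanishes if $k>N$. If $k\le N$ and $|u|\le U$, then
\[
w_i\|D^kh_i^\eps\|\le Cw_i\sigma_i^N\le Cw_{i+1}^k .
\]
Since $w_{i+1}(|v_{>i}|+|a|)\le|v|_x+|a|$, (H1) follows.

\medskip
\emph{Necessity.} Let $\nu$ be a smooth stabilizer that is $\infty$-bounded by $(R_j)$, and suppose that $\ell:=\liminf R_j^{1/j}/\log j$ is finite. There is $\alpha>0$ such that every closed-loop solution is $O(e^{-\alpha t})$ as $t\to+\infty$. Fix an integer $k\ge1$ with $k\alpha>\pi\ell$, and a solution $x$ with control $u$.

As in Carleman linearization, let $y(t)$ be the vector of all monomials of degrees $1$ to $k$ in $x(t)$. By Taylor's formula, there are constant matrices $Z$ and $Z'$ such that
\[
\dot y=Zy+O(e^{-k\alpha t}),\qquad u=Z'y+O(e^{-k\alpha t}).
\]
Let $\mathsf S$ be the shift $v\mapsto v(\cdot+1)$, and let $q$ be the characteristic polynomial of $e^Z$. For each fixed $l$ we have $\mathsf S^ly=e^{lZ}y+O(e^{-k\alpha t})$. The Cayley--Hamilton theorem then gives $q(\mathsf S)u=O(e^{-k\alpha t})$. The $j$-th derivative of $q(\mathsf S)u$ is bounded on $\R$ by $CR_j$, so $q(\mathsf S)u=0$ by Lemma \ref{l:uniq}.

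For every $\zeta\in\mathbb C$, the operator $\mathsf S-\zeta$ is injective on the space of bounded functions on $\R$ that tend to zero at $+\infty$. Factoring $q$, we obtain $u=0$. Since the solution was arbitrary, $\nu\equiv0$. Then $A$ is Hurwitz, contrary to the assumption. \qed

\section{Examples}\label{s:ex}

Consider first the following perturbation of the third order integrator:
\[
\dot x_1=x_2+x_3^2,\qquad\dot x_2=x_3,\qquad\dot x_3=u .
\]
Impose the bounds $(R_0,R_1,R_2)=(2,20,18)$ that were used in \cite{LCC1} for the linear chain. The outcome depends on how the list is continued for $j\ge3$.
\begin{itemize}
\item If $R_j=18$, or even $R_j=(1000\log j)^j$, no smooth stabilizer meets the bounds (Theorem \ref{th2}).
\item If $R_j=(\log j)^{2j}$ or $R_j=j!$, some smooth stabilizer does (Theorem \ref{th2}).
\item If $R_j=(j\log^2j)^j$, a single smooth stabilizer meets the bounds for all the systems obtained by replacing $x_3^2$ with a smooth function $h(x_2,x_3,u)$ equal to $x_3^2$ on the unit ball (Theorem \ref{th1}).
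\end{itemize}

Consider next System \eqref{planar}, with $R_j=j!$ and the function $b$ constructed in the proof of Theorem \ref{th1}. No continuous static stabilizer meets the bounds. Yet every state can be driven to the origin by an open-loop control that meets them on $[0,\infty)$. To see this, choose $c_0\in(0,1]$ such that $b$ has no zero in $[-2c_0,2c_0]$, and apply $u(t)=ce^{-\eta t}$ with $|c|\le c_0$ and $0<\eta\le1$. Then $x_2\to0$, and $|x_2|\le2c_0$ after a time that is independent of $c$ and $\eta$. The limit of $x_1$ is continuous in $c$, and for small $\eta$ it has opposite signs at $c=\pm c_0$. It therefore vanishes for some $c$. So the obstruction in Theorem \ref{th1} is not a lack of control authority: it arises when the controls have to be generated by one static law.

\section{Conclusion}\label{s:concl}

Non-quasi-analyticity is the exact condition under which a sequence of bounds on all derivatives of the control can be met, by a smooth static stabilizer, for every feedforward system. For polynomial feedforward systems, and for those with bounded derivatives, the exact condition is $R_j^{1/j}/\log j\to\infty$, provided that $A$ is not Hurwitz. In both statements the stabilizer is $C^\infty$ and gives local exponential stability.

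Three points are left open. First, our counterexample contains an exponentially stable mode, and we do not know whether \eqref{DC} remains necessary within the subclass where all the $A_i$ vanish. Second, one may ask which sequences correspond to nonlinearities of a given growth rate between polynomial and arbitrary. Third, our feedback is defined by a limiting process, and the derivative bounds are proved for the undisturbed closed loop. A closed-form law, and bounds that persist under disturbances, would be needed for implementation.

\end{document}
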